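# On the Max-Margin Geometry of Next-Token Prediction for Hierarchical and Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained features model, the embeddings learned by next-token prediction are determined by a nuclear-norm max-margin problem. Recent work replaces the solution of this problem by the *centered support matrix*, which records the tokens that follow each context. This substitution has been proved only for a few highly symmetric families of datasets. We give a necessary and sufficient condition for it to be exact under every imbalance of tokens and contexts. Whenever some context has a single continuation, the condition says that the supports form a hierarchy. For hierarchies of any shape, this identifies all optimal embeddings, and it yields the optimal margin of complete trees in closed form. For general data, we show that the centered support matrix can be asymptotically orthogonal to the true solution. Our approach builds on the equivalence between logit temperatures and sample multiplicities found by Behnia et al. for label-imbalanced classification. We write the dual certificate as a positive combination of matrices that do not depend on the temperatures.

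## 1 Introduction

A large model trained by next-token prediction (NTP) must assign vanishing probability to the tokens that never follow a given context. Its logits therefore diverge. Zhao et al. [ZBVT24] show that, in the unconstrained features model (UFM), their limiting direction solves a semidefinite program. This program depends only on the *supports*, that is, on the sets of tokens observed after each context. The singular value decomposition (SVD) of its solution $L^{\rm mm}$ gives the word and context embeddings.

The program has no known closed-form solution and is too large to solve for real corpora. For this reason, [ZBVT24] propose replacing $L^{\rm mm}$ by the centered support matrix $\tilde S$, and [ZT25] build an account of how semantic concepts emerge on the SVD of $\tilde S$. Experiments support the substitution, but the existing proofs need symmetry, and language is far from symmetric. We ask for which data the substitution is correct.

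**Contributions.** We settle this question for arbitrary imbalance.

1. If the supports form a hierarchy, then $\tilde S$ is the unique max-margin solution. This holds for every tree and for any number of contexts per support (Thm. 1).
2. For general supports, we give a necessary and sufficient condition for $\tilde S$ to remain optimal under every replication of tokens and contexts. If at least one context has a single continuation, only hierarchies satisfy it (Thm. 2).
3. With $k$ tokens, the worst-case approximation ratio of $\tilde S$ is $k^{1/2-o(1)}$. The geometry it predicts can be asymptotically orthogonal to the true one (Thm. 3).

We use two ideas from the study of class- and label-dependent temperature losses by Behnia et al. [BKVT23]. The first is that a temperature acts on the max-margin problem like a change in the number of samples. The second is that the tempered problem is solved by a suitably centered label matrix whenever the polar factor of that matrix has the right signs. They verify the signs by computing an SVD, for one-hot labels with two class sizes. No explicit SVD is available here. Instead, we give every token and every context its own temperature, and expand the polar factor in these variables (Lem. 2).

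**Example.** Take $16$ words, each the only continuation of one context. Add a context followed by all the animals and another followed by all the mammals. By Thm. 1, $L^{\rm mm}=\tilde S$, however many further contexts share these supports. Now replace the two categories by independent attributes, such as "female" and "royal", that divide the words into four equal groups. Then $\tilde S$ is no longer optimal (see Prop. 2).

**Related works.** The UFM [MPP20, FHLS21] was introduced to explain neural collapse [PHD20]. For one-hot labels, the identity $L^{\rm mm}=\tilde S$ is the simplex-encoded label interpolation of [TKVB22]. It is proved there for two class sizes, and [BKVT23] extend it to two temperature levels. The one-hot case of Thm. 1 removes both restrictions. Other analyses of imbalanced one-hot data treat finite regularization [HL24] or nonnegative features [DTNH24].

The closest work is [ZBVT24]. It proves the identity for perfectly symmetric supports, and it gives the sign test on the polar factor as a sufficient condition to be checked on each dataset. Du et al. [DHS26] show that group symmetries of the targets pass to the optimal embeddings. Our results require no symmetry.

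Hierarchical structure in representations has been derived for the square loss [SMG19], measured in language models [PCJV25], and traced to co-occurrence statistics [NW26]. These works do not solve the max-margin problem. Forster et al. [FSSS03] use explicit SVDs to find the optimal margins of singletons and half-intervals in homogeneous half-spaces. Cors. 2 and 3 concern hierarchies, with one free threshold per set. Gokhale et al. [GIL+26] study the dimension needed to represent a hierarchy.

Lem. 2 is related to formulas that write a pseudoinverse as an average of inverses of submatrices [BT90, DW17], and to Coulson's integral formula [Cou40]. The example in Thm. 3 uses a familiar gap between the spectral norm of a Boolean function and that of a polynomial with the same signs; see [BS92].

**Notation.** We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\cos(X,Y)=\langle X,Y\rangle/(\|X\|_F\|Y\|_F)$. The identity is $\mathbb I$, the all-ones vector is $\mathbf 1$, and $P=\mathbb I-\frac1k\mathbf 1\mathbf 1^T$. The submatrix of $X$ with rows $I$ and columns $J$ is $X_{IJ}$. For a vector $a$, we let $a(I)=\sum_{v\in I}a_v$ and $a^I=\prod_{v\in I}a_v$. If $U\Lambda V^T$ is a compact SVD, then $UV^T$ is the *polar factor*.

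## 2 Background

There are $k$ tokens and $m$ distinct contexts. The support $\mathcal S_j\subset[k]$ is the set of tokens that follow context $j$, and different contexts may share a support. We take supports to be nonempty and proper, since a context followed by every token has a zero max-margin embedding. The support matrix is $S[v,j]=1\{v\in\mathcal S_j\}$, and $\tilde S=PS$.

Let $W\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{d\times m}$ hold the word embeddings $w_v$ and the context embeddings $h_j$. Consider the following constraints on the logits $L=W^TH$:

$$L[z,j]-L[v,j]\ge 1\qquad (z\in\mathcal S_j,\ v\notin\mathcal S_j),\tag{1a}$$

$$L[z,j]=L[z',j]\qquad (z,z'\in\mathcal S_j).\tag{1b}$$

The NTP-SVM is the program

$$L^{\rm mm}\in\arg\min_L\ \|L\|_*\quad\text{subj. to (1a), (1b)}.\tag{2}$$

**Prior art: Symmetric supports.** The next result motivates (2). It is not used in our proofs.

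**Proposition 1** ([ZBVT24]). *Let $d\ge k$, and minimize the NTP cross-entropy over $(W,H)$ with a ridge penalty. As the penalty vanishes, the logits converge in direction to a solution $L$ of (2). The matrices $W^TW$ and $H^TH$ converge in direction to $(LL^T)^{1/2}$ and $(L^TL)^{1/2}$. If the supports are all the subsets of one fixed size, each occurring once, then $\tilde S$ solves (2).*

**Open problem: Beyond symmetry.** The matrix $\tilde S$ is always feasible in (2). For which support structures is it optimal, whatever the imbalance? When it is not optimal, must it be close to the solution?

## 3 A Temperature View

We embed (2) in a larger family. Multiply the logit of token $v$ in context $j$ by $\delta_v\tau_j>0$. The class-dependent temperatures of [BKVT23] correspond to $\delta$, and their label-dependent temperatures correspond to $\tau$. Set $a_v=\delta_v^{-2}$, $b_j=\tau_j^{-2}$, $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$. Absorbing the temperatures into the embeddings gives the max-margin problem

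$$\min_{W,H}\ \frac12\sum_v a_v\|w_v\|^2+\frac12\sum_j b_j\|h_j\|^2\quad\text{subj. to } W^TH \text{ satisfies (1a), (1b)}.\tag{3}$$

Its convex relaxation is

$$\min_L\ \|A^{1/2}LB^{1/2}\|_*\quad\text{subj. to (1a), (1b)}.\tag{4}$$

Plain cross-entropy is the case $a=\mathbf 1$, $b=\mathbf 1$. For $X\in\mathbb R^{k\times m}$, define the weighted centering

$$X_a=X-\frac{\mathbf 1a^TX}{\mathbf 1^Ta}.$$

The candidate solution of (4) is $S_a$, and $S_{\mathbf 1}=\tilde S$.

**Temperatures vs copies.** For positive integer vectors $a,b$, the *$(a,b)$-replication* of the dataset replaces context $j$ by $b_j$ contexts with the same support. It also replaces token $v$ by $a_v$ synonyms, which follow exactly the same contexts. The next lemma extends the reduction of [BKVT23] from samples to tokens.

**Lemma 1.** *The centered support matrix of the $(a,b)$-replication solves its NTP-SVM (2) if and only if $S_a$ solves (4).*

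Thus we may choose temperatures freely, and then turn them into a dataset for plain cross-entropy.

## 4 NTP-SVM Geometries

**Definition 1** (Hierarchical supports). Two supports *cross* if all four sets

$$\mathcal S_j\cap\mathcal S_l,\qquad \mathcal S_j\setminus\mathcal S_l,\qquad \mathcal S_l\setminus\mathcal S_j,\qquad [k]\setminus(\mathcal S_j\cup\mathcal S_l)$$

are nonempty. The matrix $S$ is *hierarchical* if no two supports cross.

This includes every taxonomy, in which any two categories are nested or disjoint, and it also allows complements of categories. Equivalently, the tokens can be placed on a tree so that each support is one side of an edge [Bun71].

**Definition 2** (Tempered support matrix). Let $Z=A^{1/2}S_aB^{1/2}$, with compact SVD $U\Lambda V^T$. Its *certificate* is $\Gamma=A^{1/2}UV^TB^{1/2}$.

For one-hot labels with two class sizes and $b=\mathbf 1$, the matrix $Z$ is the $(\delta,R)$-SEL matrix of [BKVT23].

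**Definition 3** (Bases). A *basis* is a pair $I\subseteq[k]$, $\emptyset\ne J\subseteq[m]$ such that $|I|=|J|+1$ and $[\mathbf 1,S_{IJ}]$ is invertible. Define $\Gamma^{IJ}\in\mathbb R^{k\times m}$ as follows. Its columns outside $J$ are zero. For $j\in J$, column $j$ is the unique vector $\mu$ supported on $I$ with

$$\mu(I)=0,\qquad \mu(\mathcal S_j)=1,\qquad \mu(\mathcal S_l)=0\quad(l\in J\setminus\{j\}).\tag{5}$$

The matrices $\Gamma^{IJ}$ do not depend on $(a,b)$. Our main tool says that the temperatures only change how these matrices are weighted.

**Lemma 2.** *For every $S$ and all $a,b>0$, there are weights $\omega_{IJ}>0$ such that $\Gamma=\sum_{(I,J)}\omega_{IJ}\Gamma^{IJ}$, where the sum runs over all bases.*

We now state the two main results. All proofs are in the appendix.

**Theorem 1.** *Let $S$ be hierarchical, let $a,b>0$ be arbitrary, and let $d\ge\operatorname{rank}Z$.*

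**(i) [Logits]** *$S_a$ is the unique solution of (4). In particular, $\tilde S$ is the unique solution of (2).*

**(ii) [Embeddings]** *The pair $(W,H)$ solves (3) if and only if, for some $Q$ with orthonormal columns,*

$$WA^{1/2}=Q\Lambda^{1/2}U^T,\qquad HB^{1/2}=Q\Lambda^{1/2}V^T.$$

**(iii) [Margins only]** *Both statements remain true if (1b) is dropped.*

**Theorem 2.** *For every support matrix $S$, the following are equivalent.*

**(a)** *$S_a$ solves (4) for all $a,b>0$.*

**(b)** *For every replication of the dataset, the centered support matrix solves (2).*

**(c)** *$\Gamma^{IJ}[v,j]\le0$ for every basis $(I,J)$, every $j$, and every $v\notin\mathcal S_j$.*

*If at least one support is a singleton, these are equivalent to:*

**(d)** *$S$ is hierarchical.*

*If all $k$ singletons are supports, they are also equivalent to:*

**(e)** *Statement (b) holds for the replications that leave the vocabulary unchanged.*

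The singleton hypothesis holds as soon as some context occurs only once in the corpus. It cannot be removed, because a dataset consisting of just two crossing supports satisfies (c); see App. B.

**Remark 1.** Constraint (1a) alone says that each column is separated by its own threshold with margin $1/2$. Read the rows as examples and the columns as labels. Then Thm. 1(iii) also solves max-margin multi-label classification with unpenalized biases, for any label taxonomy and any label frequencies.

**Angles and distances.** The hierarchy can be read off the embeddings.

**Corollary 1.** *In the setting of Thm. 1, let $(W,H)$ solve (3). Then $h_j^Th_l>0$ if $\mathcal S_j\subseteq\mathcal S_l$, and $h_j^Th_l<0$ if $\mathcal S_j\cap\mathcal S_l=\emptyset$. For plain cross-entropy,*

$$\|W^T(w_u-w_v)\|^2=\#\{j:\ \mathcal S_j\text{ contains exactly one of }u,v\}.$$

The right side is the distance between $u$ and $v$ in the tree, where the length of an edge is the number of contexts that it represents.

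**Other penalties.** Since Thm. 1 holds at all temperatures, it controls every embedding norm at once.

**Corollary 2.** *Let $S$ be hierarchical, and let $W^TH$ satisfy (1a). Then there are embeddings $W',H'$ in $\mathbb R^k$ and a vector $\theta$ such that $W'^TH'=S+\mathbf 1\theta^T$, with $\|w'_v\|\le\|w_v\|$ and $\|h'_j\|\le\|h_j\|$ for all $v$ and $j$.*

Hence interpolating the supports is optimal for every penalty that is nondecreasing in the individual norms.

**Special tunings.** Choosing temperatures that equalize the norms gives the optimal margin of bounded embeddings.

**Corollary 3.** *Let the tokens be the leaves of a complete $r$-ary tree of depth $D\ge1$, where $r\ge2$. Let the supports be the leaf sets of the non-root nodes. Among embeddings of norm at most one, the largest $\gamma$ such that $(w_z-w_v)^Th_j\ge\gamma$ for all $j$, $z\in\mathcal S_j$ and $v\notin\mathcal S_j$ is*

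$$\gamma^*=\left[\Big(1-\frac1r\Big)^2+(D-1)\frac{r-1}{r+1}\right]^{-1/2}.$$

For $D=1$, this is the margin $r/(r-1)$ of the regular simplex.

**Outside hierarchies.** A particular non-hierarchical dataset may still have $\tilde S$ as its solution. When all singletons occur, a $k\times k$ matrix decides this.

**Proposition 2.** *Suppose that all $k$ singletons are supports, and let $N$ be the square root of the pseudoinverse of $\tilde S\tilde S^T$. Then $\tilde S$ solves (2) if and only if $N$ has no positive off-diagonal entry. This fails when $k\ge16$ and the supports are the singletons and two sets that divide $[k]$ into four equal parts, each occurring once.*

The failure can also be large.

**Theorem 3.** *For every $S$, we have $\|\tilde S\|_*\le\sqrt k\,\|L^{\rm mm}\|_*$. Conversely, there are constants $c,C>0$ such that, for infinitely many $k$, some dataset with $m=2k$ contexts has the following properties. Every solution $L$ of (2) satisfies*

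$$\|\tilde S\|_*\ge \frac{c\sqrt k}{(\log k)^{5/2}}\,\|L\|_*,$$

*and each of*

$$\cos(L,\tilde S),\qquad \cos\big((LL^T)^{1/2},(\tilde S\tilde S^T)^{1/2}\big),\qquad \cos\big((L^TL)^{1/2},(\tilde S^T\tilde S)^{1/2}\big)$$

*is at most $C(\log k)^{-1/4}$.*

## 5 Concluding Remarks

**Contributions.** Label interpolation survives imbalance in one-hot classification because singletons never cross. The same property makes the centered support matrix exact for every taxonomy. Once a singleton support is present, a single crossing is enough for some imbalance to break the identity.

**Limitations.** Our results describe global minimizers in the UFM with a large embedding dimension. We do not prove that gradient descent reaches them, and we report no experiments. Natural language is not exactly hierarchical. Thm. 3 is an asymptotic worst case, so it does not contradict the good approximation observed in [ZBVT24].

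**Outlook and future directions.** Lem. 2 attributes every wrong sign in the certificate to specific bases. Bounding their total weight may give approximation guarantees for nearly hierarchical data. The regime $d<\operatorname{rank}Z$ also remains open.

## A Proof of Lemma 1

Let $R$ and $C$ be the 0/1 matrices whose rows indicate the original of each new token and each new context. Then $R^TR=A$ and $C^TC=B$, so $RA^{-1/2}$ and $CB^{-1/2}$ have orthonormal columns. The replication has support matrix $RSC^T$ and centered support matrix $RS_aC^T$.

If $L$ is feasible for $S$, then $RLC^T$ is feasible for the replication, and

$$\|RLC^T\|_*=\|A^{1/2}LB^{1/2}\|_*.$$

Conversely, let $L'$ be feasible for the replication. Averaging over copies preserves (1a) and (1b), so $L=A^{-1}R^TL'CB^{-1}$ is feasible for $S$. Moreover,

$$\|A^{1/2}LB^{1/2}\|_*=\|(RA^{-1/2})^TL'(CB^{-1/2})\|_*\le\|L'\|_*.$$

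The two programs therefore have the same optimal value. The candidates $S_a$ and $RS_aC^T$ have equal objective values, which proves the lemma. ∎

## B Sign Structure of the Certificate

### B.1 Proof of Lemma 2

For $X\in\mathbb R^{k\times m}$, let

$$Z(X)=A^{1/2}X_aB^{1/2}=\Pi A^{1/2}XB^{1/2},$$

where $\Pi$ is the orthogonal projector onto $(A^{1/2}\mathbf 1)^\perp$. Let $X_J$ consist of the columns of $X$ in $J$. By a Schur complement and then the Cauchy–Binet formula,

$$(\mathbf 1^Ta)\det\big((Z(X)^TZ(X))_{JJ}\big)=b^J\det\big([\mathbf 1,X_J]^TA[\mathbf 1,X_J]\big)=b^J\sum_{|I|=|J|+1}a^I\det[\mathbf 1,X_{IJ}]^2.$$

Expanding in principal minors, we obtain for $t>0$ that

$$
\begin{aligned}
F_t(X)&:=(\mathbf 1^Ta)\det\big(\mathbb I+t^{-2}Z(X)^TZ(X)\big)\\
&=\mathbf 1^Ta+\sum_{J\ne\emptyset}\ \sum_{|I|=|J|+1}t^{-2|J|}a^Ib^J\det[\mathbf 1,X_{IJ}]^2 .
\end{aligned}\tag{6}
$$

We compute the gradient of $\frac12\log F_t$ at $X=S$ from each line of (6). Since $\Pi Z=Z$, the first line gives $A^{1/2}Z(Z^TZ+t^2\mathbb I)^{-1}B^{1/2}$.

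In the second line, a squared determinant that vanishes at $S$ has zero gradient there. So only bases contribute. For a basis, let $M=[\mathbf 1,S_{IJ}]$. The derivative of $\det M$ in the entry $(v,j)$ is $\det M\cdot M^{-1}[j,v]$, and $M^{-1}[j,v]=\Gamma^{IJ}[v,j]$ by (5). Hence

$$A^{1/2}Z(Z^TZ+t^2\mathbb I)^{-1}B^{1/2}=\sum_{(I,J)}p_t(I,J)\,\Gamma^{IJ},\tag{7}$$

where

$$p_t(I,J)=\frac{t^{-2|J|}a^Ib^J\det[\mathbf 1,S_{IJ}]^2}{F_t(S)}.$$

By (6), $0<p_t\le1$, and $p_t=O(t^{-2})$ as $t\to\infty$. Thus $\omega_{IJ}=\frac2\pi\int_0^\infty p_t(I,J)\,dt$ is finite and positive.

For every $\sigma>0$, we have $\frac2\pi\int_0^\infty\frac{\sigma}{\sigma^2+t^2}\,dt=1$. Applying $\frac2\pi\int_0^\infty dt$ to (7) therefore turns its left side into $A^{1/2}UV^TB^{1/2}=\Gamma$. ∎

### B.2 Bases of a hierarchy

**Lemma B.1.** *Let $S$ be hierarchical. For every basis $(I,J)$ and every $j\in J$, column $j$ of $\Gamma^{IJ}$ equals $e_z-e_v$ for some $z\in\mathcal S_j$ and $v\notin\mathcal S_j$. Consequently, for all $a,b>0$,*

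$$\Gamma[z,j]>0\quad(z\in\mathcal S_j),\qquad\Gamma[v,j]<0\quad(v\notin\mathcal S_j).\tag{8}$$

*Proof.* We use the following case of Sauer's lemma [Sau72]: a set of binary vectors of length $p$, in which no two coordinates show all four patterns, has at most $p+1$ elements.

No two supports cross, so the rows of $S$ take at most $|J|$ distinct values on the columns $J\setminus\{j\}$. Since $|I|=|J|+1$, two tokens of $I$ agree on these columns. They must differ in column $j$, because $[\mathbf 1,S_{IJ}]$ is invertible. Call them $z\in\mathcal S_j$ and $v\notin\mathcal S_j$. Then $e_z-e_v$ satisfies (5).

By Lem. 2, the inequalities (8) hold weakly. For any $z\in\mathcal S_j$ and $v\notin\mathcal S_j$, the pair $(\{z,v\},\{j\})$ is a basis, and it contributes a positive multiple of $e_z-e_v$ to column $j$. Supports are nonempty and proper, so every inequality is strict. ∎

When $|J|\le2$, the bound on the number of distinct rows holds for every $S$. Hence every dataset with $m=2$ satisfies condition (c) of Thm. 2.

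## C Proof of Theorem 1

### C.1 Logits

Let $L$ satisfy (1a). Shift each column by a constant so that its smallest entry on the support is $1$. Its entries off the support are then at most $0$. This gives a decomposition

$$L=S_a+\mathbf 1\theta^T+E,\tag{9}$$

where $E\ge0$ on the supports and $E\le0$ off them. If $L$ also satisfies (1b), then $E=0$ on the supports.

The matrix $UV^T$ has spectral norm one. Also, $\langle\Gamma,S_a\rangle=\|Z\|_*$, and $\mathbf 1^T\Gamma=0$ because $Z^TA^{1/2}\mathbf 1=0$. Therefore, for every support matrix $S$,

$$\|A^{1/2}LB^{1/2}\|_*\ge\langle UV^T,A^{1/2}LB^{1/2}\rangle=\langle\Gamma,L\rangle=\|Z\|_*+\langle\Gamma,E\rangle.\tag{10}$$

For hierarchical $S$, (8) gives $\langle\Gamma,E\rangle\ge0$, with equality only if $E=0$. Thus $S_a$ is optimal, and every solution has $E=0$.

For such a solution, put $y=B^{1/2}\theta$. The Gram matrix of the columns of $A^{1/2}LB^{1/2}$ is $Z^TZ+(\mathbf 1^Ta)yy^T$. If $y\ne0$, its ordered eigenvalues are at least those of $Z^TZ$, and their sum is strictly larger. The nuclear norm would then exceed $\|Z\|_*$. So $\theta=0$. This proves (i), with or without (1b).

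### C.2 Embeddings

Put $\bar W=WA^{1/2}$ and $\bar H=HB^{1/2}$. The standard bound on the nuclear norm of a product, together with (i), gives for every feasible pair

$$\tfrac12\|\bar W\|_F^2+\tfrac12\|\bar H\|_F^2\ge\|\bar W^T\bar H\|_*\ge\|Z\|_*.$$

The pairs in (ii) are feasible and attain this bound.

Conversely, a minimizer attains the bound, so $\bar W^T\bar H=Z$ by uniqueness in (i). Hence $\langle\bar WU,\bar HV\rangle=\|Z\|_*$, and

$$
\begin{aligned}
0&=\|\bar W\|_F^2+\|\bar H\|_F^2-2\langle\bar WU,\bar HV\rangle\\
&=\|\bar WU-\bar HV\|_F^2+\|\bar W(\mathbb I-UU^T)\|_F^2+\|\bar H(\mathbb I-VV^T)\|_F^2 .
\end{aligned}
$$

So $\bar W=GU^T$ and $\bar H=GV^T$ for a common matrix $G$, and $\bar W^T\bar H=Z$ forces $G^TG=\Lambda$. Take $Q=G\Lambda^{-1/2}$. The argument applies with or without (1b), which proves (ii) and (iii). ∎

## D Proof of Theorem 2

**(c) ⇒ (a).** By Lem. 2, $\Gamma\le0$ off the supports. For feasible $L$, the matrix $E$ in (9) is zero on the supports and nonpositive off them. Now (10) shows that $S_a$ is optimal.

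**(a) ⇒ (b).** This is Lem. 1.

**(b) ⇒ (c).** Suppose that (c) fails. Let $\mu$ be column $j$ of some $\Gamma^{IJ}$, with $\mu_v>0$ for a token $v\notin\mathcal S_j$. Define

$$X=S-\mu_v^{-1}e_ve_j^T.$$

Only an entry off the support has been lowered, so $X_a$ is feasible for every $a$. We find temperatures at which it beats $S_a$.

The function

$$\Delta(a,b)=\|A^{1/2}S_aB^{1/2}\|_*-\|A^{1/2}X_aB^{1/2}\|_*$$

is continuous on $\{a\ge0,\ a\ne0,\ b\ge0\}$. Let $a$ be the indicator of $I$. Let $b$ equal $1$ on $J\setminus\{j\}$, $\eta^2$ at $j$, and $0$ elsewhere, where $\eta>0$. After deleting zero rows and columns,

$$\Delta(a,b)=\|[Y,\eta s]\|_*-\|[Y,\eta x]\|_*.$$

Here $Y$ is $S_{I,J\setminus\{j\}}$ with centered columns. The vectors $s$ and $x$ are column $j$ of $S$ and of $X$, restricted to $I$ and centered.

Since $(I,J)$ is a basis, the $|I|-2$ columns of $Y$ are independent. By (5), they are orthogonal to $\mathbf 1$ and $\mu$. So they span $\{\mathbf 1,\mu\}^\perp\subset\mathbb R^I$. Also, $\mu^Ts=1$ and $\mu^Tx=0$. It follows that $x=Yg$ for some vector $g$, and

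$$\|[Y,\eta x]\|_*=\|Y[\mathbb I,\eta g]\|_*\le\|Y\|_*\sqrt{1+\eta^2\|g\|^2}.$$

On the other hand, appending $\mu/\|\mu\|$ to the polar factor of $Y$ gives a matrix with orthonormal columns. Taking its inner product with $[Y,\eta s]$ yields

$$\|[Y,\eta s]\|_*\ge\|Y\|_*+\eta/\|\mu\|.$$

Therefore $\Delta(a,b)>0$ for small $\eta$.

By continuity, $\Delta$ is positive at some nearby strictly positive rational $(a,b)$. Rescaling $a$ and $b$ preserves its sign, so we can take both to be integer vectors. By Lem. 1, (b) fails. If $I=[k]$, then only $b$ needs to be perturbed and rescaled, so (e) fails too.

**(d) ⇒ (c).** This is Lem. B.1.

**(c) ⇒ (d), given one singleton.** Let $\mathcal S_j=\{z\}$, and suppose that $\mathcal S_l$ and $\mathcal S_{l'}$ cross. A singleton crosses no set, so $j\notin\{l,l'\}$. Choose a token $v$ whose membership differs from that of $z$ in both $\mathcal S_l$ and $\mathcal S_{l'}$. Choose tokens $u,u'$ with the two remaining membership patterns.

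Let $I=\{z,v,u,u'\}$ and $J=\{j,l,l'\}$. On $I$, the vector $\mathbf 1$ and the columns $l,l'$ are independent, and they are orthogonal to

$$\mu=e_z+e_v-e_u-e_{u'}.$$

Since $\mu(\mathcal S_j)=1$, column $j$ lies outside their span. So $(I,J)$ is a basis and $\mu$ satisfies (5). But $\mu_v=1$ and $v\notin\mathcal S_j$, which contradicts (c).

**Statement (e), given all singletons.** Clearly (b) implies (e). If (d) fails, take the basis just constructed. Add every other token to $I$, and for each of them add to $J$ one context having that token as its only continuation. The new matrix $[\mathbf 1,S_{IJ}]$ is block triangular, with the old matrix and an identity on its diagonal. The same $\mu$ still satisfies (5). We thus have a basis violating (c) with $I=[k]$, and the proof of (b) ⇒ (c) shows that (e) fails. ∎

## E Closed-Form Formulas for Hierarchies

### E.1 Proof of Corollary 1

By Thm. 1(ii) and $\mathbf 1^T\Gamma=0$,

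$$H^THB=B^{-1/2}V\Lambda V^TB^{1/2}=S_a^T\Gamma=S^T\Gamma.$$

Thus $b_l\,h_j^Th_l=\sum_{v\in\mathcal S_j}\Gamma[v,l]$, and the signs follow from (8).

For plain cross-entropy, $(W^TW)^2=\tilde S\tilde S^T$. Evaluating this quadratic form at $e_u-e_v$ gives the distance formula. ∎

### E.2 Proof of Corollary 2

Let $\mathcal K$ be the set of $y\in\mathbb R^{k+m}$ such that $y\ge\operatorname{diag}(G)$ entrywise, for some positive semidefinite $G$ whose upper-right $k\times m$ block has the form $S+\mathbf 1\theta^T$. This set is nonempty and convex. It is closed, because a positive semidefinite matrix is bounded in terms of its diagonal.

Let $y_0$ list the squared norms of the given embeddings, and suppose that $y_0\notin\mathcal K$. Then some vector $c$ satisfies $c^Ty_0<\inf_{y\in\mathcal K}c^Ty$. Increasing a coordinate never leaves $\mathcal K$, so $c\ge0$. Points of $\mathcal K$ are nonnegative, so the strict inequality survives adding a small positive constant to every entry of $c$.

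Apply Thm. 1(iii) with $(a,b)=c$, padding the given embeddings with zeros if necessary. It produces a point $y\in\mathcal K$ with $c^Ty\le c^Ty_0$, a contradiction. Hence $y_0\in\mathcal K$.

Factor the corresponding $G$ to obtain $W'$ and $H'$. Projecting the $h'_j$ onto the span of the $w'_v$ preserves the logits, increases no norm, and reduces the dimension to at most $k$. ∎

### E.3 Proof of Corollary 3

Here $k=r^D$. Let $T_i$ be the orthogonal projector onto vectors that are constant below each node of depth $i$. Take $a=\mathbf 1$, and give weight $\beta_\ell>0$ to each support of depth $\ell$. Then

$$ZZ^T=\sum_{\ell=1}^D\beta_\ell r^{D-\ell}(T_\ell-T_0)=\sum_{i=1}^D\sigma_i^2(T_i-T_{i-1}),\qquad\sigma_i^2=\sum_{\ell\ge i}\beta_\ell r^{D-\ell}.$$

Every strictly decreasing positive sequence $(\sigma_i)$ arises in this way. We choose

$$\sigma_1=\frac{r-1}{r^2},\qquad\sigma_i=\frac{r^{1-i}}{r+1}\quad(i\ge2),$$

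which is strictly decreasing because $r^2-1>r$.

By Thm. 1(ii), $W^TW=\sum_i\sigma_i(T_i-T_{i-1})$. The diagonal entries of $T_i$ equal $r^i/k$, so

$$\|w_v\|^2=\frac1k\sum_{i=1}^D(r-1)r^{i-1}\sigma_i=\frac{1}{k(\gamma^*)^2}.$$

Likewise, $H^TH=S^T\big(\sum_i\sigma_i^{-1}(T_i-T_{i-1})\big)S$. A column $s_j$ of depth $\ell$ satisfies $\|T_is_j\|^2=kr^{i-2\ell}$ for $i\le\ell$, and $T_is_j=s_j$ for $i\ge\ell$. Hence

$$\|h_j\|^2=kr^{-2\ell}\sum_{i=1}^\ell\frac{(r-1)r^{i-1}}{\sigma_i}=kr^{-2\ell}\Big(r^2+\sum_{i=2}^\ell(r^{2i}-r^{2i-2})\Big)=k.$$

These embeddings have margin one, so normalizing them gives margin $\gamma^*$.

If a larger margin were possible, rescaling would give embeddings that satisfy (1a) with every norm strictly smaller than the value above. This contradicts Thm. 1(iii). ∎

## F Non-Hierarchical Data

Throughout this section, $a=\mathbf 1$ and $b=\mathbf 1$.

### F.1 Proof of Proposition 2

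We have $\Gamma=N\tilde S=NS$, so $\Gamma[v,j]=\sum_{z\in\mathcal S_j}N[v,z]$. If $N$ has no positive off-diagonal entry, then $\Gamma\le0$ off the supports. By (10), $\tilde S$ is optimal.

Conversely, let $N[v,z]>0$ with $v\ne z$, and choose $j$ with $\mathcal S_j=\{z\}$. Then $\Gamma[v,j]>0$. Since all singletons occur, $PS$ has full row rank when written in an orthonormal basis of $\mathbf 1^\perp$. The nuclear norm is differentiable at such a matrix, and its gradient is the polar factor. Therefore

$$\|P(S-\epsilon e_ve_j^T)\|_*=\|\tilde S\|_*-\epsilon\,\Gamma[v,j]+o(\epsilon).$$

The matrix on the left is feasible for $\epsilon>0$, so $\tilde S$ is not optimal.

In the stated example, let $\chi_1,\chi_2\in\{\pm1\}^k$ encode the two sets. These vectors are orthogonal to each other and to $\mathbf 1$. With $\kappa=(1+k/4)^{-1/2}$,

$$\tilde S\tilde S^T=P+\tfrac14(\chi_1\chi_1^T+\chi_2\chi_2^T),\qquad N=P-\frac{1-\kappa}{k}(\chi_1\chi_1^T+\chi_2\chi_2^T).$$

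For two tokens that differ in both attributes, the entry of $N$ is $(1-2\kappa)/k$. This is positive when $k>12$. ∎

### F.2 Proof of Theorem 3

**Upper bound.** The matrix $\tilde S$ is negative off the supports and has centered columns. By (9), every feasible $L$ satisfies $\langle L,\tilde S\rangle\ge\|\tilde S\|_F^2$. Hence

$$\|L\|_*\ge\|L\|_F\ge\|\tilde S\|_F\ge\|\tilde S\|_*/\sqrt k.\tag{11}$$

**Construction.** Let $n\ge12$ be even, and let the tokens be the $k=2^n$ points of $\{\pm1\}^n$. The supports are the $k$ singletons and the $k$ sets $\{v:x^Tv=0\}$, one for each $x\in\{\pm1\}^n$. Thus $S=[\mathbb I,K]$, where $K[v,x]=1\{x^Tv=0\}$. Each column of $K$ has density

$$q=2^{-n}\binom n{n/2}=\Theta(n^{-1/2}).$$

Let $G[v,x]=(x^Tv)^2$. This matrix is positive semidefinite with trace $kn^2$, and its nonzero entries are at least $4$. So $[\mathbb I,-G/4]$ is feasible, and every solution $L$ satisfies

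$$\|L\|_*\le k(1+n^2/4).\tag{12}$$

**Spectrum of $\tilde S$.** For $T\subseteq[n]$, the character $\chi_T(v)=\prod_{i\in T}v_i$ is an eigenvector of $K$. Its eigenvalue $\lambda_t=\sum_{y:\mathbf 1^Ty=0}\chi_T(y)$ depends only on $t=|T|$, and

$$\sum_t\binom nt\lambda_t\,\xi^t=\sum_{y:\mathbf 1^Ty=0}\ \prod_i(1+\xi y_i)=kq\,(1-\xi^2)^{n/2}.$$

So $\lambda_t=0$ for odd $t$, and $\binom nt|\lambda_t|=kq\binom{n/2}{t/2}$ for even $t$.

Since $\tilde S\tilde S^T=P(\mathbb I+K^2)P$, the nonzero singular values of $\tilde S$ are $\sqrt{1+\lambda_t^2}$, with multiplicity $\binom nt$, for $1\le t\le n$. Summing them gives $\|\tilde S\|_*\ge kq(\sqrt k-1)$. Together with (12), this proves the bound on the ratio.

**Angles.** Vandermonde's identity gives $\binom nt\ge\binom{n/2}{t/2}^2$ for even $t$. Therefore

$$\binom nt\lambda_t^2\le k^2q^2,\qquad|\lambda_t|\le kq\Big/\binom{n/2}{t/2}.$$

The singular values with $t\in\{2,4,n-4,n-2,n\}$ thus have squares summing to at most $k+5k^2q^2$. Each of the others is at most $1+kq/\binom{n/2}3$.

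Apply Cauchy–Schwarz to the first group and (12) to the second. By (11), $\|L\|_F^2\ge\|\tilde S\|_F^2\ge k^2q(1-q)$. We obtain

$$\frac{\sum_i\sigma_i(L)\,\sigma_i(\tilde S)}{\|L\|_F\|\tilde S\|_F}\le\sqrt{\frac{k+5k^2q^2}{k^2q(1-q)}}+\frac{(1+n^2/4)\big(1+kq/\binom{n/2}3\big)}{kq(1-q)}=O(n^{-1/4}).$$

Here $\sigma_i$ denotes the $i$-th largest singular value. For any $X$, the matrices $X$, $(XX^T)^{1/2}$ and $(X^TX)^{1/2}$ have the same nonzero singular values. By von Neumann's trace inequality, the left side therefore bounds all three cosines. Since $n=\log_2k$, the proof is complete. ∎
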